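# The Number of Rounds Needed for Data-aware Discrete Integration

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

WISH estimates a sum of $2^n$ weights from one parallel round of MAP queries. Han's data-aware algorithm spends $\log n$ rounds in order to skip queries, and is compared with an optimal algorithm that knows the shape of the weights in advance. We determine how far this exchange of rounds for queries can be improved when the weights are accessible only through queries.

Suppose that the optimal algorithm needs at most $k$ queries, where $4\le k\le n^{1-\gamma}$ for a fixed $\gamma>0$, and that each round may contain $p\le n$ queries. Then the worst-case number of rounds needed for a 16-approximation is

$$\Theta\left(\frac{\log n}{\log\big(1+\frac{p\log n}{k+\log n}\big)}\right).$$

The lower bound holds for randomized algorithms with arbitrary constraints, and the upper bound uses only parity constraints. When $k\ge4\log n$ and $p/k$ exceeds an absolute constant, we determine the number of rounds up to a factor $1+o(1)$ and an additive constant.

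## 2. INTRODUCTION

WISH (Ermon, Gomes, Sabharwal and Selman, "Taming the Curse of Dimensionality: Discrete Integration by Hashing and Optimization", ICML 2013) estimates $n+1$ quantiles of the weights, all at the same time. Han ("Data-aware Algorithm to Solve Discrete Integration by Parity Constraints and Optimization", draft, 2019) visits these quantiles in $\log n$ rounds of bisection and abandons the intervals that no longer matter. With exact quantiles, his target is a pair of bounds within a factor 3. He states a regret of $\log n$ queries against an optimal algorithm that knows the curve. That claim is argued for a curve with one cliff, and we do not use it.

Queries are skipped in order to save time. On $p$ machines, time is counted in rounds, and an optimal algorithm with $k$ queries needs only $\lceil k/p\rceil$ of them. Let $T(n,k,p)$ be the number of rounds needed without knowledge of the curve. For fixed $\gamma\in(0,1)$, $4\le k\le n^{1-\gamma}$ and $1\le p\le n$, we prove

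$$T(n,k,p)=\Theta\left(\frac{\log n}{\log(1+z)}\right),\qquad z=\frac{p\log n}{k+\log n}.\tag{2.1}$$

If also $k\ge4\log n$ and $p\ge c_0k$, where $c_0$ is an absolute constant, then

$$T(n,k,p)=(1+o(1))\,\frac{\log(n/k)}{\ell}+O(1),\qquad \ell=\log\frac{p\log n}{k}.\tag{2.2}$$

These bounds, and the inequality behind them, have three consequences for $4\log n\le k\le n^{1-\gamma}$.

- Machines give a linear speed-up until $p$ is about $k/\log n$, and only a logarithmic gain afterwards.
- With $p=k$ the optimal algorithm takes one round, and the best possible regret is $\Theta(\log n/\log\log n)$ rounds. For $k=\sqrt n$ and $p=c_0k$ it is $(\frac12+o(1))\log n/\log\log n$.
- Han's $\log n$ rounds are necessary, up to a constant factor, for any algorithm whose number of queries is within a constant factor of the optimum. This remains true if $n^{1-\gamma}$ extra queries are allowed.

Binary search does not explain the last point, since $O(\sqrt n)$ queries locate one cliff in two rounds. Our hard curves contain many chains of cliffs, in which the value on each platform gives the position of the next cliff.

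The closest later work is AdaWISH (Ding, Wang, Sabharwal and Xue, "Towards Efficient Discrete Integration via Adaptive Quantile Queries", ECAI 2020). Its number of queries is within a factor $O(\log n)$ of an informed optimum, and its lower bound counts the exact quantile queries of deterministic algorithms. Comparison with the smallest certificate also appears in Baran, Demaine and Katz ("Optimally Adaptive Integration of Univariate Lipschitz Functions", 2008) and in Gaillard, Gerchinovitz and de Montbrun ("Adaptive Approximation of Monotone Functions", arXiv:2309.07530). The latter refine the largest box first, following Novak, and so do we. We know of no earlier lower bound on rounds for discrete integration.

Round lower bounds are known for related problems. The single-cliff bound is parallel search (Snir, "On Parallel Searching", 1985). Pointer chasing is a standard source of such bounds (Nisan and Wigderson, "Rounds in Communication Complexity Revisited", 1993). Proposition 3.2 of "Optimal Deterministic Parallel Search in Totally Monotone Matrices" (arXiv:2612.46010) gives a logarithmic bound for deterministically finding an approximate median with linearly many threshold queries.

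Our algorithms borrow three ideas:

- search with lies, from Rivest, Meyer, Kleitman, Winklmann and Spencer ("Coping with Errors in Binary Search Procedures", 1980);
- multiplicative weights, from Littlestone and Warmuth ("The Weighted Majority Algorithm", 1994);
- sharing one search among many hidden numbers, from Gao, Guibas, Kirkpatrick, Ramshaw and Saxe ("Finding Extrema with Unary Predicates", 1993).

## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Logarithms are to base 2 unless marked, and $n$ is large. Given $w:\{0,1\}^n\to\mathbb R_{\ge0}$, we want to estimate $W=\sum_xw(x)$. A *$\kappa$-approximation* is a number in $[W/\kappa,\kappa W]$.

For each *level* $i\in\{0,\dots,n\}$, let $C_i$ be the $2^i$-th largest weight. We assume $C_0>0$, since one query detects the other case.

Every set $Q$ of levels below contains $0$ and $n$. An *interval* of $Q$ is a pair $I=(u,v)$ of consecutive elements. Its length is $|I|=v-u$, its interior consists of the levels strictly between $u$ and $v$, and it is *long* if $|I|\ge2$. Summing over the intervals of $Q$, put

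$$alb(Q)=C_0+\sum C_v(2^v-2^u),\qquad aub(Q)=C_0+\sum C_u(2^v-2^u).\tag{3.3}$$

These are Han's two areas, with the heaviest item included. They satisfy $alb(Q)\le W\le aub(Q)$.

Call $Q$ a *certificate* if $aub(Q)\le3\,alb(Q)$, and let $\mathrm{OPT}(w)$ be the smallest size of a certificate. This is how we make Han's optimal algorithm precise. In our lower bounds the certificate determines every $C_i$ exactly, so the constant 3 plays no role there.

### 3.2 Assumption

The function $w$ is accessible only through queries. A *MAP query* names any set of configurations. It returns a heaviest member and its weight, or reports that the set is empty. Algorithms must work for every way of breaking ties. A *level query* is Han's idealized version: it names $i$ and returns $C_i$.

A *round* is a set of queries chosen before any of them is answered. We define $T(n,k,p)$ as the least $r$ for which some randomized algorithm, using at most $r$ rounds of at most $p$ MAP queries, returns a 16-approximation with probability at least $2/3$ whenever $\mathrm{OPT}(w)\le k$.

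We design our algorithms for level queries and convert them to parity constraints in Section 6.4.

## 4. PRELIMINARIES

### 4.1 Definition 1

Let $err(Q)$ be the sum of $2^vC_u$ over the long intervals of $Q$. Then

$$err(Q)\le2\,aub(Q),\qquad aub(Q)\le2\,alb(Q)+err(Q).\tag{4.4}$$

The first inequality follows from $2^v\le2(2^v-2^u)$. For the second, the long intervals add at most $err(Q)$ to $aub$, and an interval $(u,u+1)$ adds $2^uC_u$. This equals $C_0$ if $u=0$. Otherwise it is at most twice the term of $alb$ for the interval ending at $u$.

Call $w$ *$k$-simple* if some $Q$ with $|Q|\le k$ has $err(Q)\le72W$. A certificate has $err(Q)\le6W$, so $\mathrm{OPT}(w)\le k$ implies that $w$ is $k$-simple. The slack will absorb the noise of hashing. Throughout, $K=18k$ and $\sigma=\lceil\log n\rceil+10$.

### 4.2 Definition 2

Put $a_i=\lfloor\log(C_0/C_i)\rfloor$, with $a_i=\infty$ if $C_i=0$. This sequence is non-decreasing. The *height* of $I=(u,v)$ is $h(I)=v-a_u$ if $I$ is long, and $-\infty$ otherwise. For an integer $t$, we have $h(I)>t$ exactly when $I$ is long and $2^vC_u>2^tC_0$.

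If $h(I)$ is finite, the *landing point* of an integer $s$ in $I$ is

$$x_I(s)=\min\{v,\ \max\{u+1,\ a_u+s\}\}.\tag{4.5}$$

Three facts follow directly.

- **(H1)** A subinterval of $I$ has height at most $h(I)$.
- **(H2)** A subinterval of $I$ that ends at or before $x_I(s)$ has height at most $s$.
- **(H3)** $0\le x_I(s+1)-x_I(s)\le1$, and $x_I(s)=v$ for $s\ge h(I)$.

### 4.3 Lemma 1

*Let $w$ be $k$-simple, with $k\le n$. There are an integer $t^*\in[-n,n]$ and a set $Q^*$ of at most $K$ levels such that:*

1. *every interval of $Q^*$ has height at most $t^*$;*
2. *every $Q$ whose intervals all have height at most $t^*$ is a certificate;*
3. *$i-a_i\le t^*+\sigma$ for every level $i$.*

**Proof.** Choose $t^*$ so that $\lambda=2^{t^*}C_0$ lies in $(W/(512k),\,W/(256k)]$. Since $C_0\le W\le2^nC_0$, we have $|t^*|\le n$. Part 3 follows from $2^iC_i\le W<512n\lambda$.

Start with a set witnessing that $w$ is $k$-simple. For each of its long intervals $(u,v)$, let $j=\lceil\log(1+2^vC_u/\lambda)\rceil$, and add those of $v-1,\dots,v-j$ that lie in the interior. The resulting set $Q^*$ satisfies part 1. By concavity of the logarithm,

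$$|Q^*|\le2k+k\log\Big(1+\frac{72W}{k\lambda}\Big)\le2k+k\log(1+72\cdot512)\le K.$$

Now let $Q$ be as in part 2. At most $K$ of its long intervals have a point of $Q^*$ in their interior, and each adds at most $\lambda$ to $err(Q)$. Every other long interval lies within a long interval $(u,v)$ of $Q^*$. Those within $(u,v)$ have distinct right endpoints, so together they add at most $2\cdot2^vC_u\le2\lambda$.

Hence $err(Q)\le3K\lambda\le W/3$. By (4.4), $W\le2\,alb(Q)+W/3$, so $alb(Q)\ge W/3\ge err(Q)$. Applying (4.4) again shows that $Q$ is a certificate. ∎

## 5. NEW ALGORITHMS

By Lemma 1, it is enough to bring all heights down to the unknown value $t^*$. Cutting an interval at the landing point of $s$ acts as a comparison between $s$ and $t^*$. The comparison can give a wrong answer, but on intervals higher than $t^*$ this happens only $O(k)$ times in the whole run.

Algorithm 1 lets many intervals vote on the same comparisons, so that a wrong outcome uses up many wrong answers. Algorithm 2 searches for the right height and shortens the intervals in the same rounds, which gives the exact leading constant.

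Both algorithms keep the set $Q$ of queried levels and stop as soon as it is a certificate. The "$m$ highest intervals" are chosen among those of finite height, with ties broken by position. If fewer than $m$ exist, all are taken. To *split $I$ into $b$ parts* is to query at most $b-1$ levels so that every piece has length at most $\lceil|I|/b\rceil$.

### 5.1 Pseudo Code

**Algorithm 1.** The parameter is an integer $B$ with $4\le B\le p/2$. Put $m=\lfloor p/(2B)\rfloor$. Query $0$ and $n$, and give each integer in $[-n,n]$ a score of 1. Repeat the following round.

1. Choose integers $s_1<\dots<s_b$, with $b<B$, so that each *cell* $\{t:s_j<t<s_{j+1}\}$ holds at most a fraction $1/B$ of the total score. Here $s_0=-\infty$ and $s_{b+1}=\infty$. The $B$-quantiles of the scores have this property.
2. For each of the $m$ highest intervals $I$, query $x_I(s_1),\dots,x_I(s_b)$, and also split $I$ into $B$ parts.
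3. Each such $I$ votes for cell $j$, where $j$ is the number of indices $i$ such that the highest piece of $I$ starts at or after $x_I(s_i)$.
4. Choose a cell with the most votes. Divide by $B$ the score of every integer outside it.

A round has at most $2mB\le p$ queries.

**Algorithm 2.** Here $k\ge\log n$ is known and $p\ge6K$. With $\ell$ as in (2.2), put

$$J=\lceil(\log n)/\ell^2\rceil,\qquad m=\lceil K/J\rceil,\qquad B=\lfloor p/(6m)\rfloor.$$

Since $J\le K$, we have $\lfloor2^\ell/(216\ell^2)\rfloor\le B\le2^\ell$. Thus $\log B=\ell-O(\log\ell)$, and $\ell\ge\log\log n$.

Let $\lg y$ be the least integer $j\ge0$ with $y\le B^j$. Before each round, let $U$ be the largest height of an interval, and put

$$L=\max_{i\in Q}(i-a_i),\qquad E=\lg(U-L).$$

1. In one round, query $0$ and $n$ and split $(0,n)$ into $k$ parts.
2. Put $E_0=\lg\lceil n/k\rceil$. While $E\ge3$, and for at most $E_0+3(4J+1)$ rounds, do both of the following in each round.
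   - Cut the $K$ highest intervals at the landing points of $L$, $L+B^{E-2}$ and $L+B^{E-1}$.
   - Cut the $m$ highest intervals also at the landing points of $L+iB^{E-j}$, for $1\le i\le B$ and $j=1,2,3$.
3. In one round, cut the $K$ highest intervals at the landing point of $U-B^2-\sigma$.
4. In every further round, split the $K$ highest intervals into $\lfloor p/K\rfloor$ parts.

A round of step 2 has at most $3K+3mB\le p$ queries. The other rounds also have at most $p$.

## 6. ANALYSIS

### 6.1 Lemma 2

Let $t^*$ and $Q^*$ be as in Lemma 1, and fix an integer $t\ge t^*$. Call an interval *open* if its height exceeds $t$. Let $\nu(I)$ be the number of points of $Q^*$ in the interior of $I$, and define

$$\Phi=\sum_{I\text{ open}}(2\nu(I)-1).\tag{6.6}$$

An open interval $I$ is *intact* in a round if afterwards it has exactly one open piece $I'$, and $\nu(I')=\nu(I)$. An uncut open interval is intact.

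*The following statements hold.*

1. *Every open interval has $\nu(I)\ge1$. Hence at most $K$ intervals are open, and $0\le\Phi\le2K$.*
2. *The pieces of an interval contribute no more to $\Phi$ than the interval did. If it was open and is not intact, they contribute at least 1 less.*
3. *Suppose that $I$ is intact and $x_I(s)\in Q$ after the round. If $s\le t$, then $I'$ starts at or after $x_I(s)$. If $s\ge t$, then $I'$ ends at or before $x_I(s)$. In particular, $s\ne t$.*

**Proof.** Let $I=(u,v)$ be open, so that $x_I(t)=\max\{u+1,a_u+t\}<v$. Let $(y,y')$ be the interval of $Q^*$ with $y\le u<y'$. Its height is at most $t$. So either $y'=u+1$, or $y'\le a_y+t\le a_u+t$. In both cases $u<y'\le x_I(t)$, which proves part 1.

If $I$ has $j\ge1$ open pieces, they contribute at most $2\nu(I)-j$, and less if they miss one of its points of $Q^*$. If it has none, they contribute $0\le2\nu(I)-2$. Together with (H1), this proves part 2.

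For part 3, the piece $I'$ lies on one side of $x_I(s)$. If $s\le t$, then (H2) excludes the left side. If $s\ge t$, then $I'$ has $y'\le x_I(s)$ in its interior, which excludes the right side. ∎

### 6.2 Theorem 1

*Let $w$ be $k$-simple, with $k,p\le n$. A deterministic algorithm that is not given $k$ finds a certificate in $O(\log n/\log(1+z))$ rounds of $p$ level queries.*

**Proof.** First consider Algorithm 1 with a fixed $B$, and take $t=t^*$. By Lemma 1, an open interval exists as long as the algorithm runs.

Suppose a round starts with fewer than $m$ open intervals. All of them are split, so their maximum length falls from $y$ to at most $\lceil y/B\rceil$. This maximum never increases, and open intervals are long. So there are at most $\lceil\log_Bn\rceil$ such rounds.

In any other round, all $m$ voters are open. By Lemma 2, an intact voter votes for a cell containing $t^*$. If the score of $t^*$ is divided, at most half of the votes were for such a cell, so $\Phi$ falls by at least $m/2$. The score of $t^*$ is therefore divided at most $F=\lceil\log_Bn\rceil+4K/m$ times in total.

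Each round multiplies the total score by at most $2/B\le B^{-1/2}$. After $R$ rounds we get $B^{-F}\le(2n+1)B^{-R/2}$, and hence

$$R=O\Big(\frac{\log n}{\log B}+\frac{kB}{p}\Big).\tag{6.7}$$

It remains to choose $B$. We may assume $p\ge8$, at the cost of a constant slowdown. Try $B_j=\max\{4,\lfloor p^{2^{-j}}\rfloor\}$ for $j=1,2,\dots$. Allow attempt $j$ a large constant times $\log n/\log B_j$ rounds, except that the first attempt with $B_j=4$ runs to completion. Up to constant factors, these allowances double from one attempt to the next.

Note that $k/p\le(\log n)/z$. If $z\ge16$, consider the first $j$ with $B_j\le\sqrt z$. It has $kB_j/p\le(\log n)/B_j$, so by (6.7) this attempt finishes. It also has $\log B_j=\Omega(\log z)$, so the total is $O(\log n/\log z)$.

If $z<16$, the total is $O(\log n+k/p)=O((\log n)/z)$. Both cases give the stated bound. ∎

### 6.3 Theorem 2

*Fix $\gamma\in(0,1)$. Let $w$ be $k$-simple, with $\log n\le k\le n^{1-\gamma}$ and $108k\le p\le n$. Algorithm 2 finds a certificate in at most $(1+o(1))\log(n/k)/\ell+O(1)$ rounds.*

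**Proof.** To analyze step 2, take $t=\max\{t^*,\max_i(i-a_i)\}$. At all times,

$$L\le t\le t^*+\sigma,\qquad h(I)\le L+|I|\ \text{ for every interval }I.\tag{6.8}$$

Thus $E\le E_0$ after step 1. Since $U$ never increases and $L$ never decreases, $E$ never increases.

We claim that $U\le t+B^2$ at the end of step 2. Suppose not. Then step 2 uses all its rounds, and throughout them $E\ge3$ and an open interval exists.

*Phases.* Divide these rounds greedily into phases, separated by single rounds. A phase is a maximal run, possibly empty, during which $\Phi$ falls by less than $m/2$. A phase and its following separator lower $\Phi$ by at least $m/2$. So there are at most $4K/m\le4J$ separators and $4J+1$ phases.

We will show that a phase of $H$ rounds lowers $E$ by at least $H-2$. Then step 2 lowers $E$ by at least

$$E_0+3(4J+1)-4J-2(4J+1)=E_0+1,$$

which is impossible.

Fix a phase. An interval open at its start is *clean* if it and its successive open pieces are intact in every round of the phase. Those pieces are also called clean. All other open intervals are *dirty*.

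If an initially dirty interval has $j$ open descendants at some moment, its descendants lose at least $\max\{1,j-1\}\ge j/2$ of $\Phi$ during the phase. Hence there are always fewer than $m$ dirty intervals.

Primes will denote values after a round. Consider one of the $m$ highest intervals. It is cut at the landing points of $L+iB^{E-1}$ for $0\le i\le B$, and the last of these is its right endpoint. By (H2), (H3) and (6.8),

$$\text{all its pieces have height at most }L'+B^{E-1}.\tag{6.9}$$

If there is no clean interval, (6.9) applies to every open interval. Then $E$ falls in every round, as required.

*Phases with a clean interval.* Let $U_c$ be the largest height of a clean interval, and put

$$\Gamma=\max\{E,\ \lg(U_c-L)+1,\ \lg(t-L)+2\}.$$

Since $t<U_c\le U$, we have $E\le\Gamma\le E+2$. Since fewer than $m$ intervals are dirty, some clean interval $I_c$ is among the $m$ highest. We check that each of the three terms is at most $\Gamma-1$ after the round.

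- The $m$ highest intervals are covered by (6.9). Every other interval has height at most $h(I_c)\le L+B^{\Gamma-1}$. Hence $E'\le\Gamma-1$.
- Put $s=L+B^{\Gamma-2}$, so that $s\ge t$. Every clean interval is among the $K$ highest, so its landing point of $s$ lies in $Q$ after the round. (When $\Gamma=E+2$, that point is its right endpoint.) Lemma 2 and (H2) give $U_c'\le s$. Hence $\lg(U_c'-L')\le\Gamma-2$.
- The interval $I_c$ is cut at the landing points of $L+iB^{\Gamma-3}$ for $0\le i\le B$, and $t$ lies between two consecutive values of this list. By Lemma 2 and (H3), its open piece has length at most $B^{\Gamma-3}$. That piece has height above $t$, so (6.8) gives $\lg(t-L')\le\Gamma-3$.

Thus $\Gamma$ falls by at least $H$ during the phase, and $E$ falls by at least $H-2$. This proves the claim.

*The remaining steps.* Now define open intervals using $t^*$. By the claim and (6.8), $U-B^2-\sigma\le t^*$. By (H2) and (H3), every open interval has length at most $B^2+\sigma$ after step 3. Each round of step 4 splits all open intervals, so step 4 takes $O(\ell/\log(p/k))$ rounds.

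This is $O(1)$ if $p/k\ge\log n$. Otherwise $\ell\le2\log\log n$, and it is $O(\log\log n)=o((\log n)/\ell)$. Finally, $E_0\le(1+o(1))\log(n/k)/\ell+O(1)$ and $J=o((\log n)/\ell)+O(1)$. Since $\log(n/k)\ge\gamma\log n$, the theorem follows. ∎

### 6.4 Estimating the Total Weight with Parity Constraints

Draw a uniform matrix $A\in\mathbb F_2^{n\times n}$ and a uniform vector $b\in\mathbb F_2^n$. Let $Y_i$ be the largest weight of a configuration satisfying the first $i$ equations of $Ax=b$, or $0$ if there is none. Such nested constraints are used by Chakraborty, Meel and Vardi ("Algorithmic Improvements in Approximate Counting for Probabilistic Inference", IJCAI 2016).

Fix 41 independent draws, and let $M_i$ be the median of their values $Y_i$. Then $C_0=M_0\ge M_1\ge\dots\ge M_n$. Let $\tilde w$ be a weight function whose $j$-th largest weight is $M_{\lceil\log j\rceil}$. Its total weight is

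$$\tilde W=M_0+\sum_{i=1}^n2^{i-1}M_i.$$

An exact level query to $\tilde w$ costs 41 parallel MAP queries to $w$.

**Lemma 3.** *If $\mathrm{OPT}(w)\le k$, then with probability at least $0.9$ we have $W/12\le\tilde W\le5W$ and $\tilde w$ is $4k$-simple.*

The proof is in the Appendix. On this event, any certificate $Q$ for $\tilde w$ gives $3\,alb(Q)\in[\tilde W,3\tilde W]\subseteq[W/12,15W]$. Our algorithms therefore yield 16-approximations with parity constraints, after changing $k$ and $p$ by constant factors.

### 6.5 Regret Bound

**Theorem 3.** *Let $4\log n\le k\le n$. Consider a randomized algorithm with MAP queries or level queries. Suppose that whenever $\mathrm{OPT}(w)\le k$, it uses at most $r$ rounds and at most $P$ queries in expectation, and returns an $n$-approximation with probability at least $2/3$. Then*

$$\Big(1+\frac{640\,P\log n}{rk}\Big)^{r}\ \ge\ \frac{n}{800\,k\log n}.\tag{6.10}$$

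**Proof.** We may assume that the right side exceeds 1. Put

$$g=\lceil3\log n\rceil,\qquad D=\Big\lfloor\log\frac n{kg}\Big\rfloor,\qquad N=\Big\lfloor\frac k{4\log n}\Big\rfloor.$$

Then $Ng2^D\le n$ and $2N(D+1)+2\le k$. Also $N\ge k/(8\log n)$ and $2^D\ge n/(8k\log n)$. It is therefore enough to prove

$$2^D\le100\Big(1+\frac{80P}{rN}\Big)^r.\tag{6.11}$$

*Reduction to level queries.* Number the configurations $1,\dots,2^n$ in lexicographic order. Given a non-increasing sequence $c$ indexed by the levels, let configuration $j$ have weight $c_{\lceil\log j\rceil}$. Then $C_i=c_i$.

Let the oracle answer each MAP query with the first member of the queried set, which is a heaviest member. That configuration does not depend on $c$, and its weight is a single entry of $c$. So on these instances, any MAP query can be replaced by one level query.

*The hard curves.* Form $N$ blocks of levels $(jg2^D,(j+1)g2^D]$, for $0\le j<N$. Independently in each block, draw nested ranges

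$$V_0\supset V_1\supset\dots\supset V_D,\qquad V_d=(e_d,\ e_d+g2^{D-d}].$$

Here $V_0$ is the block, and $V_{d+1}$ is the left or right half of $V_d$ with equal probability. Let $Z$ contain $n$ and all the points $e_d$ of all blocks. Define

$$c_i=2^{-\mathrm{next}(i)},\qquad \mathrm{next}(i)=\min\{e\in Z:e\ge i\}.$$

Next choose a uniformly random *special* block. Obtain $c'$ from $c$ by setting $c'_i=2^{-e_D}$ on the range $V_D$ of that block. This extends one platform by $g$ levels, and $c'$ is still non-increasing.

Each curve drops at no more than $N(D+1)$ places. The levels on both sides of the drops, together with $0$ and $n$, form a set of size at most $k$. This set has the same two areas as the set of all levels, so it is a certificate by (4.4). Thus both curves have $\mathrm{OPT}\le k$.

Under $c$, at most $2^e$ configurations have weight $2^{-e}$, so the total weight is at most $|Z|\le k/2<n$. Under $c'$, it is at least $2^{e_D+g}2^{-e_D}\ge n^3$. No number is an $n$-approximation of both totals.

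*What the algorithm learns.* Fix the algorithm's coins and run it on $c$. Give each block a depth $d$, initially $0$. After each round, apply the following rule as long as possible: if $d<D$ and some query lies in $V_d$, reveal $V_{d+1}$ and increase $d$ by one.

The revealed ranges determine all the answers. A query in $V_j$ to the left of $V_{j+1}$ has $\mathrm{next}=e_{j+1}$. For a query in $V_j$ to the right of $V_{j+1}$, or in $V_D$, the value of $\mathrm{next}$ is the point $e_0$ of the following block, or $n$ for the last block. Answers outside the blocks are fixed.

The decision to reveal a further half depends only on what is already revealed. So the unrevealed choices remain independent and uniform. Moreover, if $d<D$ after a round, then no query so far lies in $V_d$.

*Progress in one round.* Condition on the past. Suppose a block of depth $d$ receives $q\ge1$ queries in the next round, and its depth grows by $X$. The event $X\ge s+1$ requires one of these queries to lie in $V_{d+s}$. It therefore has probability at most $q2^{-s}$. Hence $\Pr[2^X>y]\le2q/y$ for all $y>0$, and

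$$\mathbb E\,2^{X/2}\le\int_0^\infty\min\{1,2q/y^2\}\,dy=\sqrt{8q}.$$

If $q=0$, then $X=0$. In both cases $\mathbb E\,2^{X/2}\le\sqrt{1+8q}$.

Let $q_1,\dots,q_r$ count the queries to the special block in each round, and let $d$ be its final depth. By the last bound, $2^{d/2}\prod_j(1+8q_j)^{-1/2}$ has expectation at most 1. Markov's inequality and the AM–GM inequality show that, with probability at least $0.9$,

$$2^d\le100\prod_{j=1}^r(1+8q_j)\le100\Big(1+\frac8r\sum_jq_j\Big)^r.$$

Now average over the coins as well. The special block is independent of the run on $c$, so $\mathbb E\sum_jq_j\le P/N$. Thus $\sum_jq_j\le10P/N$ with probability at least $0.9$.

If (6.11) fails, it follows that $d<D$ with probability at least $0.8$. In that case no query meets the special range $V_D$, so the runs on $c$ and $c'$ coincide, and at most one of them succeeds. The two success probabilities then sum to at most $0.8+2\cdot0.2<4/3$. This is a contradiction. ∎

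**Corollary 1.** *Fix $\gamma\in(0,1)$ and let $\alpha\ge1$. Suppose that on every input an algorithm returns an $n$-approximation with probability at least $2/3$, using at most $r$ rounds and at most $\alpha\,\mathrm{OPT}(w)+n^{1-\gamma}$ queries in expectation. Then $r=\Omega(\log n/\log(1+\alpha))$.*

**Proof.** Use (6.10) with $k=\lfloor n^{1-\gamma}\rfloor$ and $P=3\alpha k$, and write $\rho=r/\log n$. Since $\log(1+y)\le2\sqrt y$,

$$\gamma/2\le\rho\log(1+1920\alpha/\rho)\le\rho\log(1+1920\alpha)+2\sqrt\rho.$$

One of the last two terms is at least $\gamma/4$, and either case gives the claim. ∎

### 6.6 Theorem 4

*Fix $\gamma\in(0,1)$, and let $4\le k\le n^{1-\gamma}$ and $1\le p\le n$.*

1. *Equation (2.1) holds.*
2. *If $k\ge4\log n$ and $p\ge c_0k$, for a sufficiently large absolute constant $c_0$, then (2.2) holds.*
3. *If $k\ge4\log n$ and $r$ is fixed, the total number of queries needed for the same task in $r$ rounds of unlimited size is $O(k(n/k)^{1/r})$ and $\Omega(k(n/k)^{1/r}/\log^2n)$.*

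*The upper bounds use only parity constraints. The lower bounds hold for arbitrary constraints and for $n$-approximations. All three statements also hold for the task of finding a certificate deterministically with level queries.*

**Proof.** The upper bounds in parts 1 and 2 follow from Theorems 1 and 2, together with Section 6.4. Constant factors in $k$ and $p$ change $\log(1+z)$ by a constant factor, and change $\ell$ by $O(1)$.

For part 3, put $b=\lceil(n/k)^{1/r}\rceil$. In the first round, query $0$ and $n$ and split $(0,n)$ into $kb$ parts. In each later round, split the $K$ highest intervals into $b$ parts. By Lemma 2 with $t=t^*$, these include all open intervals. After $r$ rounds an open interval would have length at most $\lceil n/(kb^r)\rceil=1$, so none remains. Lemma 1 and Section 6.4 now give the upper bound.

For $k\ge4\log n$, inequality (6.10) gives the lower bound in part 3 directly. With $P=rp$, it gives

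$$r\ \ge\ \frac{\log(n/k)-O(\log\log n)}{\log\big(1+640(p/k)\log n\big)}.$$

The denominator is $O(\log(1+z))$, and it is $\ell+O(1)$ when $p\ge k$. This proves the lower bounds in parts 1 and 2 for these $k$.

For $4\le k<4\log n$ we have $z\ge p/5$, and the usual search argument applies. Use the curves that equal 1 up to level $e$ and 0 afterwards, where $e$ is a multiple of $g=\lceil3\log n\rceil$. There are at least $n/g$ of them, each has $\mathrm{OPT}\le4$, and no two share an $n$-approximation.

Reduce MAP queries to level queries as in Theorem 3. With the coins fixed, each round has at most $p+1$ outcomes. Therefore $(p+1)^r\ge2n/(3g)$, and $r=\Omega(\log n/\log(1+z))$. ∎

We have not determined the leading constant for $p<c_0k$ or $k<4\log n$, and we do not claim matching bounds for $k=n^{1-o(1)}$.

## 7. APPENDIX: PROOFS

**Proof of Lemma 3.** Each configuration satisfies the first $i$ equations with probability $2^{-i}$, and these events are pairwise independent. As in the analysis of WISH, the union bound gives $\Pr[Y_i>C_{i-j}]\le2^{-j}$, and Chebyshev's inequality gives $\Pr[Y_i<C_{i+2}]\le1/4$.

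An event of probability at most $q\le1/2$ occurs in a majority of 41 independent trials with probability at most $(4q(1-q))^{41/2}$. For $q=2^{-j}$ and $j\ge2$, we have $4q(1-q)\le(3/4)^{j/2}$. Since $(3/4)^{41/4}<1/16$,

$$\Pr[M_i>C_{i-j}]\le16^{-j}\quad(2\le j\le i),\qquad \Pr[M_i<C_{i+2}]\le\tfrac1{256}\quad(i\le n-2).\tag{7.12}$$

Put $S=\sum_{i=0}^n2^iC_i$. Applying (3.3) to the set of all levels gives $(C_0+S)/2\le W\le C_0+S$.

*Upper bound on $\tilde W$.* Since $M_i\le C_0$,

$$M_i\le C_{\max\{i-2,0\}}+\sum_{j=2}^{i-1}\mathbf 1[M_i>C_{i-j}]\,C_{i-j-1}.$$

The first terms contribute at most $2C_0+2S\le4W$ to $\tilde W$. By (7.12), the others contribute at most $S\sum_{j\ge2}8^{-j}\le W/28$ in expectation. So $\tilde W\le5W$, except with probability at most $1/28$.

*Lower bound on $\tilde W$.* We have

$$C_0+\sum_{i=1}^{n-2}2^{i-1}C_{i+2}\ \ge\ \frac{C_0+S}{8}\ \ge\ \frac W8.$$

Deleting the terms with $M_i<C_{i+2}$ leaves a lower bound on $\tilde W$. The deleted terms have expected total at most $S/2048\le W/1024$. So $\tilde W\ge W/8-W/24=W/12$, except with probability at most $3/128$.

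*Simplicity.* Take a certificate $Q$ for $w$ with $|Q|\le k$. In each of its intervals $(u,v)$, add every interior level $i$ with $M_{i-1}>C_u$. Apart from $u+1$ and $u+2$, the expected number added per interval is at most $\sum_{j\ge2}16^{-j}=1/240$. So the new set has at most $4k$ levels, except with probability at most $1/240$.

The added levels form an initial segment of each interior. Hence $(u,v)$ contains at most one long interval of the new set. It has the form $(u',v)$, and $M_{u'}\le C_u$ because $u'+1$ was not added. The value of $err$ for the new set under $\tilde w$ is therefore at most that of $Q$ under $w$. This is at most $6W$, which is at most $72\tilde W$ when $\tilde W\ge W/12$.

The three failure probabilities sum to less than $0.1$. ∎
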